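\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Run}{\mathcal{E}}
\newcommand{\REC}{\mathrm{REC}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\nega}{\mathrm{neg}}

\title{Privately Learning Axis-Aligned Rectangles:\\ Paying Only for the Relevant Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadigurschi and Stemmer reduced private learning of axis-aligned rectangles over a grid $X^d$ to the interior point problem. With the solver of Cohen et al., their reduction needs $\tO(d\log^*|X|)$ examples. We give a new polynomial-time reduction that needs only $\tO(k(\log d+\log^*|X|))$ examples, where $k\le 2d$ is the number of sides of the target. This is optimal up to logarithmic factors. Earlier efficient methods are linear in $d$, linear in $\log|X|$, or superlinear in $k$.

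For unrestricted rectangles, the reduction preserves the privacy guarantee of the solver exactly. This gives the nearly optimal bound $\tO(d\sqrt{\log|X|})$ under concentrated differential privacy. It also gives the number of users needed under user-level privacy, up to logarithmic factors and $\log^*|X|$, when each user holds at most $d/\alpha$ examples and $\alpha$ is the target error.
\end{abstract}

\section{Introduction}

A private learner \cite{KLNRS} must find an accurate hypothesis while revealing little about any one of its training examples. The requirement is formalized as follows.

\begin{definition}[\cite{DMNS}]
Distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(F)\le e^\eps Q(F)+\delta$ and $Q(F)\le e^\eps P(F)+\delta$ for every event $F$. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output distributions on any two neighboring datasets are $(\eps,\delta)$-close.
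\end{definition}

Rectangles are a standard test case for the cost of privacy in high dimension. A rectangle is a rule that requires certain attributes to lie in certain ranges, and such a rule may involve only a few of the $d$ recorded attributes. Without privacy, the other attributes are almost free: the greedy algorithm of Haussler \cite{Haussler} learns a rectangle with $k$ sides in polynomial time from $\tO(k\log d)$ examples. The private learners with a $\log^*$ dependence on the grid, designed for general rectangles, spend examples on every axis.

\subsection{Existing and New Results}

Accuracy, confidence and privacy parameters are suppressed in this section unless they are displayed. Throughout, $\tO$ hides factors polylogarithmic in its argument and in $1/\alpha,1/\beta,1/\delta$. In particular, $\tO(k\log d)$ hides no power of $\log d$.

Following \cite{BNS,BNSV,KLMNS}, Sadigurschi and Stemmer \cite{SS} gave a private learner for rectangles over $X^d$ that uses $\tO(d(\log^*|X|)^{1.5})$ examples. Their main theorem is a reduction. It turns an $(\eps,\delta)$-private interior point solver on $m$ points into a learner that uses $O(dm)$ examples and is $(O(\eps\log\frac1\delta),(d+2)\delta)$-private. Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS} improved the solver and gave another reduction with a similar loss in privacy, reaching $\tO(d\log^*|X|)$. Dharangutte and Sanyal \cite{DS} proved a matching lower bound, even for improper learners. Their hard targets use all $d$ axes.

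For targets with $k$ sides, the private greedy learner of Kaplan, Mansour, Matias and Stemmer \cite{KMMS} runs in polynomial time and uses $\tO(k(\log d+\log|X|))$ examples. Composition gives $\tO(k^{1.5}(\log d+\log^*|X|))$, as we explain below. So the best polynomial-time bound that we know of is
\[
\tO\Big(\min\big\{\,d\log^*|X|,\quad k(\log d+\log|X|),\quad k^{1.5}(\log d+\log^*|X|)\,\big\}\Big).
\]
The general closure theorems of Alon et al.\ \cite{ABMS} and of Karni and Tsfadia \cite{KT} also apply, but they are superlinear in $k$ and are not efficient.

\begin{question}
Can an efficient private learner be nearly linear in $k$, logarithmic in $d$, and depend on the grid only through $\log^*|X|$?
\end{question}

Our main result is that it can.

\begin{theorem}[informal]\label{thm:inf1}
Rectangles over $X^d$ with at most $k$ sides are privately learnable in polynomial time from $\tO(k(\log d+\log^*|X|))$ examples. The hypothesis is a rectangle.
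\end{theorem}

For $k\le d$, every private learner needs $\Omega(k(\log\frac dk+\log^*|X|))$ examples (Appendix~\ref{app:lower}). The running time is an essential part of Theorem~\ref{thm:inf1}. With unlimited time, one could select $k$ axes by the exponential mechanism and then run the learner of \cite{CLNSS}, made agnostic as in \cite{LWY}.

For unrestricted rectangles, the order $d\log^*|X|$ cannot be improved. What we remove there is the loss in privacy, at the price of a factor $\log d$ in the sample size.

\begin{theorem}[informal]\label{thm:inf2}
A solver on $m$ points yields an efficient proper learner for all rectangles that uses $\tO(dm)$ examples and has exactly the solver's privacy parameters. This holds for pure, approximate and concentrated differential privacy.
\end{theorem}

The theorems of \cite{SS,CLNSS} guarantee only approximate privacy, whatever the solver. Under concentrated privacy, the bounds we know of are $\tO(d^{1.5}\sqrt{\log|X|})$, by composition, and $O(d\log|X|)$, by \cite{KLNRS}. Theorem~\ref{thm:inf2} gives $\tO(d\sqrt{\log|X|})$, and we show that proper learners need $\Omega(d\sqrt{\log|X|})$.

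The same construction protects people who contribute several examples.

\begin{theorem}[informal]\label{thm:inf3}
Suppose that each user holds $M\le d/\alpha$ independent examples. Rectangles are learnable in polynomial time, with error $\alpha$ and user-level privacy, from
\[
\tO\left(\frac{d\log^*|X|}{\eps}\Big(\frac1{\alpha M}+\frac1{\sqrt{\alpha M}}\Big)\right)\quad\text{users.}
\]
\end{theorem}

The first term is optimal up to logarithmic factors, and the second up to logarithmic factors and $\log^*|X|$. For comparison, the generic and inefficient transformation of Ghazi et al.\ \cite{GKKMMZ}, applied to \cite{CLNSS}, needs $\tO(d\log^*|X|/(\alpha\sqrt M))$ users for constant $\eps$. We save a factor of $\sqrt{\min\{M,1/\alpha\}}$.

\subsection{A Greedy Baseline using Composition}

The greedy algorithm runs for $\tO(k)$ rounds. In each round it finds a side that cuts off many of the remaining negative examples and few positive ones. A private version can choose the direction of this side by the exponential mechanism \cite{MT}, and its position by an interior point solver. Under composition each round has privacy budget about $\eps/\sqrt k$, and so it cuts off about $\sqrt k(\log d+\log^*|X|)$ positive examples. This is the source of the factor $k^{1.5}$. There are two known ways to avoid composition, and neither suffices alone.

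\paragraph{Attempt \#1: private set cover.} Gupta et al.\ \cite{GLMRT} showed that repeated greedy choices cost little privacy, because a record that influences a choice is likely to be covered and removed. In \cite{KMMS} this is applied to a choice among all candidate sets. Here there are $2d|X|$ candidates, which costs $\log|X|$ in each round.

\paragraph{Attempt \#2: slicing.} The methods of \cite{SS,CLNSS} compute on a margin of the data and then discard that margin, or most of it. But choosing a direction requires comparing all $2d$ margins, and discarding them all costs $\Omega(d)$ examples. Moreover, a margin is defined by rank. An added record displaces another one, which can then affect later margins. Controlling this effect costs those methods a factor $\log(1/\delta)$ in $\eps$.

\subsection{Our Solution -- A Technical Overview}

We never use ranks to decide which records to discard. To place a side, we start with a cut below all the data. We draw a sparse random sample of the positive records above the cut and discard it. The solver, applied to part of this sample, gives a higher cut. We then double the sampling rate and repeat. After logarithmically many steps, few positive records remain above the cut, and each step has discarded about the same small number.

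Given the earlier cuts, whether a record is drawn depends only on that record and its own coins. Hence an added record displaces nobody, and it enters at most one call to the solver. This gives Theorem~\ref{thm:inf2}. Examples that belong to one user tend to enter different calls, which gives Theorem~\ref{thm:inf3}.

For Theorem~\ref{thm:inf1}, we choose only the direction by the exponential mechanism. We truncate the score of a direction so that it depends only on records with fewer than $t$ positive records at or beyond them. We then stop raising the cut early enough that all these records are cut off. So a record that influences the choice of direction is likely to be removed in the same round, and the argument of \cite{GLMRT} applies although the position of the side was never among the candidates.

Several ingredients come from earlier work. Removing exposed records is due to \cite{GLMRT,KMS,SS}. Our score adapts that of \cite{KMMS}. Splitting data repeatedly at private quantiles appears in \cite{KSS}, and Lemma~\ref{lem:marked} is an adaptive form of parallel composition \cite{McSherry}.

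\section{Preliminaries}

\paragraph{Notation.} Let $X=\{1,\dots,N\}$ with $N\ge2$. There are $2d$ \emph{directions}: for $x\in X^d$ and $i\in[d]$, put $x[i]=x_i$ and $x[d+i]=N+1-x_i$. A \emph{record} is a labeled point. Throughout, $\alpha,\beta\in(0,\frac12]$ and $\eps\in(0,1]$, and $C$ denotes a sufficiently large absolute constant.

As in the analysis of \cite{SS}, two inputs of a learner are neighboring if one is obtained by adding a record to the other. The intended sample size $n$ is a public parameter. Replacing a record takes two such steps, so it turns $(\eps,\delta)$ into $(2\eps,(1+e^\eps)\delta)$.

\begin{definition}[Concentrated privacy \cite{BS}]
Distributions $P,Q$ are \emph{$\rho$-close} if the R\'enyi divergences $D_a(P\|Q)$ and $D_a(Q\|P)$ are at most $\rho a$ for all $a>1$. An algorithm is \emph{$\rho$-zCDP} if its outputs on neighboring inputs are $\rho$-close.
\end{definition}

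The outputs of a $\rho$-zCDP algorithm on inputs that are $g$ steps apart are $g^2\rho$-close \cite{BS}.

\begin{definition}[Interior point solver \cite{BNSV}]
An \emph{$(m,\gamma)$-solver} takes any multiset $D$ of $m$ points of $\{0,\dots,N\}$ and returns a point of $\{0,\dots,N\}$ that lies in $[\min D,\max D]$ with probability at least $1-\gamma$. Its privacy is measured with respect to replacing one point.
\end{definition}

A solver for sequences becomes a solver for multisets when its input is randomly permuted.

\begin{theorem}[\cite{CLNSS}]\label{thm:solver}
For $\delta,\gamma\in(0,\frac12]$ there is a polynomial-time $(\eps,\delta)$-differentially private $(m,\gamma)$-solver with $m=\frac{\log^*N}{\eps}\cdot\mathrm{polylog}\big(\frac{\log^*N}{\gamma\delta}\big)$.
\end{theorem}

An algorithm is an \emph{$(\alpha,\beta)$-learner} for a class if, given $n$ independent examples from any distribution labeled by a member of the class, it returns a hypothesis of error at most $\alpha$ with probability at least $1-\beta$.

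\begin{theorem}[\cite{BEHW}]\label{thm:vc}
Let $\mathcal H$ have VC dimension $v$ and let $n\ge\frac C\alpha(v\log\frac1\alpha+\log\frac1\beta)$. With probability at least $1-\beta$ over $n$ independent examples, every $h\in\mathcal H$ with empirical error at most $\alpha/10$ has error at most $\alpha$.
\end{theorem}

We use two Chernoff bounds for a sum $Y$ of independent indicators. If $\E Y\le\mu$ then $\Pr[Y\ge2\mu]\le e^{-\mu/3}$. If $\E Y\ge\mu$ then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

\section{The Algorithm}

\begin{definition}[Rectangles]
For $p\in\{0,\dots,N\}^{2d}$, let $h_p(x)=1$ exactly when $x[j]\le p_j$ for all $j\in[2d]$. The \emph{sides} of $p$ are the directions with $p_j<N$. Let $\REC_d$ be the class of all $h_p$, and let $\REC_{d,k}$ be the subclass with at most $k$ sides.
\end{definition}

The algorithm runs for $K$ rounds in one of two modes. In \emph{sweep mode}, $K=2d$. In \emph{greedy mode}, $K$ is the least integer with $(1+\frac1{2k})^{-K}\le\frac\alpha{20}$, so that $k\le K=O(k\log\frac1\alpha)$. Put
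\[
R=\Big\lceil\log_2\frac{40K}\alpha\Big\rceil,\qquad \gamma=\frac\beta{10KR},
\]
and let $\A$ be an $(m,\gamma)$-solver. The remaining parameters are
\[
w=\max\big\{m,\lceil6\ln(1/\gamma)\rceil\big\},\qquad L_i=n/2^i,\qquad t=\lfloor L_R/8\rfloor .
\]
We always assume that $n\ge1280KRw/\alpha$. Then
\begin{equation}\label{eq:par}
16wR\le\frac{\alpha n}{80K}\le L_R\le\frac{\alpha n}{40K},\qquad\quad \frac{\alpha n}{1280K}\le t\le\frac{\alpha n}{320K}.
\end{equation}

The algorithm maintains a set of \emph{active} records. For $v\in X$, let $\pos_j(v)$ and $\nega_j(v)$ count the active positive and negative records with $x[j]\ge v$. Greedy mode also uses
\[
\eta=\frac\eps{3+10\ln(1/\delta)},\qquad \nu_s=n\Big(1+\frac1{2k}\Big)^{-s},
\]
and gives direction $j$ the following score in round $s$:
\begin{equation}\label{eq:score}
u(j)=\max\Big\{0,\ \max_{v\in X}\ \min\big\{\,t-\pos_j(v),\ \ t+\nega_j(v)-\nu_s/k\,\big\}\Big\}.
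\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm} \texttt{DrawAndCut}
\begin{enumerate}
\item Make all records active and set $p\leftarrow(N,\dots,N)$.
\item For $s=1,\dots,K$:
\begin{enumerate}
\item In sweep mode, set $j_s=s$. In greedy mode, choose $j_s=j\in[2d]$ with probability proportional to $e^{\eta u(j)}$.
\item Set $p_{j_s}\leftarrow\min\{p_{j_s},\texttt{Cut}(j_s)\}$.
\end{enumerate}
\item Return $h_p$.
\end{enumerate}
\textbf{Procedure} \texttt{Cut}$(j)$
\begin{enumerate}
\item Set $c_0=0$. For $i=1,\dots,R$:
\begin{enumerate}
\item Draw each active positive record with $x[j]>c_{i-1}$ independently with probability $4w/L_i$. Deactivate the drawn records.
\item List their values $x[j]$ in nonincreasing order, followed by $w+m$ copies of $c_{i-1}$.
\item Let $c_i$ be the output of $\A$ on entries $w+1,\dots,w+m$ of the list.
\end{enumerate}
\item Deactivate every record with $x[j]>c_R$, and return $c_R$.
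\end{enumerate}}}
\end{center}

To evaluate \eqref{eq:score} it suffices to try the values $v$ that occur in the data. So the algorithm makes $KR$ calls to $\A$ and performs $O(Kn(d+R)\log n)$ other arithmetic and sampling operations.

\begin{theorem}\label{thm:greedy}
Let $\delta\in(0,\frac12]$, let $\A$ be $(\eps,\delta)$-differentially private, and let
\[
n\ \ge\ \frac{CK}{\alpha}\left(wR+\log\frac{dK}\beta\cdot\Big(\frac{\log(1/\delta)}\eps+\log\frac1\alpha\Big)\right).
\]
In greedy mode, \texttt{DrawAndCut} is a $(2\eps,4\delta)$-differentially private $(\alpha,\beta)$-learner for $\REC_{d,k}$. It returns a rectangle with at most $K=O(k\log\frac1\alpha)$ sides.
\end{theorem}

\begin{theorem}\label{thm:sweep}
Let $n\ge CdwR/\alpha$. In sweep mode, \texttt{DrawAndCut} is a proper $(\alpha,\beta)$-learner for $\REC_d$. If $\A$ is $(\eps,\delta)$-differentially private, with $\delta\ge0$, then so is the learner. If $\A$ is $\rho$-zCDP, then so is the learner.
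\end{theorem}

\begin{remark}
Theorems~\ref{thm:solver} and~\ref{thm:greedy} give $\tO\big(\frac{k(\log d+\log^*N)}{\alpha\eps}\big)$ examples, which is Theorem~\ref{thm:inf1}.

For zCDP, use the standard noisy binary search as the solver. It has $\ell=\lceil\log_2(N+1)\rceil$ steps. Each step counts the inputs that are at most the current midpoint, adds Gaussian noise of variance $\ell/(2\rho)$, and goes left if the result is at least $m/2$. This is $\rho$-zCDP \cite{BS}. If every noise has magnitude below $m/2$, the search interval always meets $[\min D,\max D]$. Thus $m=O(\sqrt{\ell\log(\ell/\gamma)/\rho})$ suffices for $\rho\le1$, and Theorem~\ref{thm:sweep} gives $\tO\big(\frac d\alpha\sqrt{\log N/\rho}\big)$ examples.
\end{remark}

Both theorems follow from two lemmas, proved in Sections~\ref{sec:privacy} and~\ref{sec:utility}.

\begin{lemma}\label{lem:privacy}
\texttt{DrawAndCut} has the privacy guarantees stated in Theorems~\ref{thm:greedy} and~\ref{thm:sweep}, on datasets of any size and with any labels.
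\end{lemma}

\begin{lemma}\label{lem:utility}
Under the conditions of either theorem, \texttt{DrawAndCut} returns a hypothesis of error at most $\alpha$ with probability at least $1-\beta$.
\end{lemma}

Their proofs use the following claim, which says that a cut is neither too high nor too low. It is proved in Appendix~\ref{app:cut}.

\begin{claim}\label{claim:cut}
Fix the active set at the start of a call to $\mathtt{Cut}(j)$, and let $\pos_j$ refer to that set.
\begin{enumerate}
\item[(a)] With probability at least $1-2R\gamma$, we have $c_R<v$ for every $v\in X$ with $\pos_j(v)\le t$.
\item[(b)] If at most $n$ records are active, then with probability at least $1-3R\gamma$ every step draws at most $16w$ records and the call deactivates at most $2L_R$ positive records.
\end{enumerate}
\end{claim}

\section{Privacy Analysis}\label{sec:privacy}

\begin{lemma}\label{lem:marked}
Consider two random processes with finitely many steps and outcomes. Suppose that their next-step distributions agree except after certain \emph{marked} histories, and that every complete history has at most one marked prefix. If the next-step distributions after each marked history are $(\eps,\delta)$-close, then so are the distributions $P,Q$ of the complete history. The same holds for $\rho$-closeness.
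\end{lemma}

\begin{proof}
Partition the complete histories according to their marked prefix, with one further part for those that have none. Each part has the same probability under $P$ and $Q$, and on the further part the two distributions agree. Given a marked prefix, the next steps are close and the later steps follow a common rule. So the conditional distributions on that part are close. Now average over the parts, using the defining inequalities in the first case and the quantity $\exp((a-1)D_a)$ in the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Fix a dataset $S$ and an additional record $z$. We compare three executions. In all of them, $z$ is drawn and deactivated by the usual rules.
\begin{itemize}
\item In $\Run_0$, the record $z$ is omitted from the scores and from the lists.
\item In $\Run_1$, it is counted in the scores and omitted from the lists.
\item In $\Run_2$, it is treated like every other record.
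\end{itemize}
The output of $\Run_0$ is distributed as the output on $S$, and $\Run_2$ is the execution on $S\cup\{z\}$. A history consists of the chosen directions, the drawn sets and the outputs of $\A$. It determines the active set in the same way in all three executions, and a complete history determines $p$. We prove two statements about complete histories.
\begin{enumerate}
\item[(i)] $\Run_1$ and $\Run_2$ are $(\eps,\delta)$-close if $\A$ is $(\eps,\delta)$-private, and $\rho$-close if $\A$ is $\rho$-zCDP.
\item[(ii)] In greedy mode, $\Run_0$ and $\Run_1$ are $(\eps,\delta)$-close.
\end{enumerate}
In sweep mode $\Run_0=\Run_1$, so (i) suffices. In greedy mode, (i) and (ii) show that $\Run_0$ and $\Run_2$ are $(2\eps,(1+e^\eps)\delta)$-close, and $1+e^\eps\le4$.

\emph{Proof of (i).} Mark the histories that end with a draw containing $z$. A drawn record is deactivated, so every complete history has at most one marked prefix. The executions differ only in the call to $\A$ that follows it. Inserting one value into a sorted list changes the multiset in positions $w+1,\dots,w+m$ by at most one replacement. So the two inputs of $\A$ are equal or neighboring, and Lemma~\ref{lem:marked} applies.

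\emph{Proof of (ii).} These executions differ only in the choice of directions while $z$ is active. Fix a history up to the start of a round $s$ at which $z$ is active. Call direction $j$ \emph{exposed} if fewer than $t$ active positive records of $S$ satisfy $x[j]\ge z[j]$. Let $J_s$ be the set of exposed directions.

Including $z$ changes each score by at most $1$. It does not change the score of a direction $j\notin J_s$. Indeed, for $v>z[j]$ the record $z$ is not counted, and for $v\le z[j]$ we have $t-\pos_j(v)\le0$ with or without $z$.

Let $\pi_0,\pi_1$ be the distributions of $j_s$ in the two executions, let $Z_0,Z_1$ be their normalizing constants, and put $a_s=\pi_0(J_s)$. Then
\[
e^{-\eta a_s}\le1-a_s+a_se^{-\eta}\le\frac{Z_1}{Z_0}\le1-a_s+a_se^{\eta}\le e^{2\eta a_s}.
\]
Consequently,
\begin{equation}\label{eq:loss}
\Big|\ln\frac{\pi_1(j_s)}{\pi_0(j_s)}\Big|\le\eta Y_s,\qquad\text{where } Y_s=\one[j_s\in J_s]+2a_s\le3 .
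\end{equation}
Also $\pi_1(J_s)\ge e^{-3\eta}a_s\ge a_s/2$, since $\eta\le1/9$. Put $Y_s=0$ if $z$ is inactive at the start of round $s$, and define
\[
W_s=\one[z\text{ is active after round }s]\cdot\exp\big((Y_1+\dots+Y_s)/10\big),\qquad W_0=1 .
\]
We show that $W_s$ is a supermartingale in each of $\Run_0$ and $\Run_1$. If $z$ is already inactive, then $W_s=W_{s-1}=0$. Otherwise, let $a'\ge a_s/2$ be the conditional probability of $j_s\in J_s$ in the execution under consideration. The lists contain only records of $S$. So, when $j_s\in J_s$, Claim~\ref{claim:cut}(a) with $v=z[j_s]$ shows that $z$ is deactivated with probability at least $1-2R\gamma\ge\frac12$. Hence the conditional expectation of $W_s/W_{s-1}$ is at most
\[
e^{a_s/5}\Big(1-a'+\tfrac12e^{1/10}a'\Big)\le\exp(0.4a'-0.44a')\le1 .
\]
By the maximal inequality for nonnegative supermartingales, $\max_sW_s\le1/\delta$ with probability at least $1-\delta$. In that event, the rounds that $z$ survives contribute at most $10\ln(1/\delta)$ to $\sum_sY_s$, and the round in which it is deactivated contributes at most $3$. By \eqref{eq:loss} and the choice of $\eta$, the likelihood ratio of the complete history then lies in $[e^{-\eps},e^\eps]$. This has probability at least $1-\delta$ in each execution, which proves (ii).
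\end{proof}

\section{Utility}\label{sec:utility}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Fix $n$ records labeled by the target $h_{p^*}$. Except with probability $5KR\gamma=\beta/2$, both parts of Claim~\ref{claim:cut} hold in every round. Assume that they do.

A positive record outside the final rectangle has been deactivated. By part (b) and \eqref{eq:par}, there are at most $2KL_R\le\alpha n/20$ such records. A negative record is deactivated only by a cut, and then lies outside the final rectangle. It remains to bound the number of negative records that stay active.

\emph{Sweep mode.} If $p^*_j<N$, then $\pos_j(p^*_j+1)=0$, so part (a) gives $p_j\le p^*_j$. Thus $p\le p^*$ in every coordinate, and no negative record stays active.

\emph{Greedy mode.} By \eqref{eq:par} and the bound on $n$, we have $\eta t\ge\ln(8dK/\beta)$. In a round where some score equals $t$, a direction of score $0$ is chosen with probability at most $2de^{-\eta t}\le\beta/(4K)$. So, except with probability $\beta/4$, this never happens.

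We show by induction that at most $\nu_s$ negative records are active after round $s$. This holds for $s=0$. For the inductive step, we may assume that more than $\nu_s$ are active at the start of round $s$. Each of them violates one of the at most $k$ sides of $p^*$. So some side $j$, with $v=p^*_j+1$, has $\nega_j(v)>\nu_s/k$ and $\pos_j(v)=0$. Its score is $t$, and therefore $u(j_s)>0$. By \eqref{eq:score}, there is a value $v'$ with
\[
\pos_{j_s}(v')<t\qquad\text{and}\qquad\nega_{j_s}(v')>\nu_s/k-t .
\]
The minimality of $K$ gives $\nu_s\ge\nu_K\ge\alpha n/30$, so $t\le\nu_s/(2k)$ by \eqref{eq:par}. By part (a), the cut of this round is below $v'$. It therefore deactivates at least $\nu_s/(2k)$ negative records and leaves at most $\nu_{s-1}-\nu_s/(2k)=\nu_s$. This completes the induction. At the end, at most $\nu_K\le\alpha n/20$ negative records are active.

\emph{Generalization.} In both modes the empirical error is at most $\alpha/10$ with probability at least $1-3\beta/4$. The class $\REC_d$ has VC dimension at most $2d$. The class $\REC_{d,K}$ induces at most $(2d(v+1))^K$ labelings of $v$ points, so its VC dimension is $O(K\log(dK))$. Theorem~\ref{thm:vc}, with confidence parameter $\beta/4$, finishes the proof.
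\end{proof}

\section{Several Examples per User}

Now there are $n$ users, each holding $M$ independent examples from the same distribution. Two datasets are neighboring if one is obtained by adding a user to the other.

\begin{theorem}\label{thm:users}
Let $M\le d/\alpha$ and $\delta\in(0,\frac12]$. There is a polynomial-time proper $(\alpha,2\beta)$-learner for $\REC_d$ that is $(\eps,\delta)$-differentially private at the user level and needs
$n=\tO\big(\frac{d\log^*N}{\eps}\cdot\frac{\sqrt{1+\alpha M}}{\alpha M}\big)$ users.
\end{theorem}

\begin{proof}
Put $b=\min\{M,\lfloor1/\alpha\rfloor\}$, $T=\lfloor M/b\rfloor$ and $\alpha'=\alpha b/2$. Then $T\le\max\{1,2\alpha M\}\le2d$ and $\alpha'T\ge\alpha M/4$.

Each user forms $T$ disjoint \emph{bundles} of $b$ examples. A bundle is represented by $y\in\{0,\dots,N\}^{2d}$, where $y[j]$ is the largest value of $x[j]$ among its positive examples, or $0$ if it has none. So $y\le p$ exactly when $h_p$ accepts all positive examples in the bundle. (A similar grouping is used for pure privacy in \cite{GKKMMZ}.)

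Run sweep mode with accuracy $\alpha'$ on the $nT$ bundles, all labeled positive, with one change. In each step, only the first $\kappa=\lceil\log_2(nKR/\beta)\rceil$ drawn bundles of each user enter the list. Use the solver of Theorem~\ref{thm:solver} with privacy parameters
\[
\eps_0=\frac{\eps}{\kappa\sqrt{8T\ln(2/\delta)}},\qquad\delta_0=\frac\delta{6\kappa T}.
\]
Choose $n$ so that $nT\ge CdwR/\alpha'$. Up to logarithmic factors, $w$ is at most $\sqrt T\log^*N/\eps$. So the stated number of users suffices for this inequality.

\emph{Privacy.} Compare the executions in which the bundles of an additional user are included in, or omitted from, the lists. Each bundle is drawn at most once, so every history has at most $T$ calls to $\A$ at which the executions differ. At each of them the inputs differ by at most $\kappa$ replacements. By group privacy the outputs are $(\kappa\eps_0,\frac\delta{2T})$-close. All other steps follow a common rule, so the execution is a post-processing of $T$ adaptively chosen calls of this kind. By advanced composition \cite{DRV}, $T$ calls with parameters $(\eps_1,\delta_1)$ together have parameters
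\[
\Big(\eps_1\sqrt{2T\ln(2/\delta)}+T\eps_1(e^{\eps_1}-1),\ \ T\delta_1+\delta/2\Big).
\]
For our choices these are at most $(\eps,\delta)$.

\emph{Utility.} First run the algorithm without the limit $\kappa$. The analysis of sweep mode uses only the values $x[j]$, and the sets $\{y:y\le p\}$ form a class of VC dimension at most $2d$. So it applies to bundles. With probability at least $1-\beta$, every step draws at most $16w$ bundles, $p\le p^*$, and a fresh bundle satisfies $\Pr[y\not\le p]\le\alpha'$. In this event $h_p$ accepts no negative example. Its error is at most $\alpha$, since otherwise
\[
\Pr[y\not\le p]>1-(1-\alpha)^b\ge1-e^{-\alpha b}\ge\alpha b/2=\alpha' .
\]
This execution ignores who owns the bundles, and the bundles are independent and identically distributed. We may therefore assign owners afterwards by a uniformly random partition. A given user then owns $\kappa$ given bundles with probability at most $n^{-\kappa}$. Since $T\le2d$, we have $n\ge32w$. Hence the probability that some step draws at most $16w$ bundles, of which $\kappa$ have the same owner, is at most
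\[
nKR\,(16w/n)^\kappa\le nKR\,2^{-\kappa}\le\beta .
\]
Outside these two failure events, the limit $\kappa$ has no effect and the output is accurate.
\end{proof}

\appendix

\section{Proof of Claim~\ref{claim:cut}}\label{app:cut}

All probabilities for step $i$ are conditioned on the earlier steps. The call to $\A$ in that step returns an interior point except with probability $\gamma$.

\emph{Part (a).} Let $v$ be the least value in $X$ with $\pos_j(v)\le t$. If there is none, there is nothing to prove. We show by induction that $c_i<v$, starting from $c_0=0$. In step $i$, the expected number of drawn records with $x[j]\ge v$ is at most $4wt/L_R\le w/2$. So at most $w$ are drawn, except with probability $e^{-w/6}\le\gamma$. Since $c_{i-1}<v$, every entry of the list after position $w$ is then below $v$, and so is an interior point of these entries. A union bound over the $R$ steps gives failure probability at most $2R\gamma$.

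\emph{Part (b).} We show by induction that after step $i$ at most $L_i$ active positive records have $x[j]>c_i$. This holds for $i=0$, as $L_0=n$. Let $Q$ be the set of active positive records with $x[j]>c_{i-1}$ at the start of step $i$, so that $|Q|\le L_{i-1}=2L_i$. The expected number of drawn records is at most $8w$. So at most $16w$ are drawn, except with probability $e^{-8w/3}\le\gamma$.

Every entry of the list is at least $c_{i-1}$, so a successful call gives $c_i\ge c_{i-1}$. If $|Q|\le L_i$, this completes the step. Otherwise, let $Q'$ consist of the $\lceil L_i\rceil$ records of $Q$ with the largest values, with ties broken arbitrarily. In expectation at least $4w$ of them are drawn. So at least $2w\ge w+m$ are drawn, except with probability $e^{-w/2}\le\gamma$. Then every input of $\A$ is at least the smallest value in $Q'$, and so is $c_i$. At most $\lceil L_i\rceil-1\le L_i$ records of $Q$ exceed that value, which completes the step.

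The total failure probability is at most $3R\gamma$. The draws deactivate at most $16wR\le L_R$ positive records, and the final cut deactivates at most $L_R$ more. \qed

\section{Lower Bounds}\label{app:lower}

These bounds assume only privacy under replacement of a record, or of a user.

\paragraph{Few sides.} We use the following results of Dharangutte and Sanyal \cite{DS}. There is a constant $c>0$ with this property. Let $\alpha,\beta,\eps\le c$, $N\ge1/c$ and $\delta\le c\eps/\log^*N$. Suppose that a class of VC dimension $v$ realizes every combination of prefixes on $k$ disjoint sequences of $N-1$ points. Then every $(\eps,\delta)$-private $(\alpha,\beta)$-learner for it, proper or not, needs $\Omega\big(\frac{v+k\log^*N}{\alpha\eps}\big)$ examples.

For $k\le d$, the class $\REC_{d,k}$ has such sequences along $k$ of the axes through $(1,\dots,1)$. It also contains a copy of the monotone conjunctions of at most $k$ variables, whose VC dimension is at least $k\lfloor\log_2(d/k)\rfloor$ \cite{Littlestone}. This gives the lower bound quoted after Theorem~\ref{thm:inf1}. Taking $k=d$ also shows that $nM=\Omega\big(\frac{d\log^*N}{\alpha\eps}\big)$ for user-level learners, which is the first term of Theorem~\ref{thm:inf3}.

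\paragraph{Concentrated privacy.} We apply the mutual information method of \cite{BS} to one axis.

\begin{theorem}
Let $\alpha\le\frac1{16}$ and $\rho\le1$, and let $N$ be sufficiently large. Every proper $\rho$-zCDP $(\alpha,\frac12)$-learner for $\REC_d$ needs $n=\Omega\big(\frac d\alpha\sqrt{\log N/\rho}\big)$ examples.
\end{theorem}

\begin{proof}
Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $\{2,\dots,N-1\}$. For each $i$, take the two points whose $i$th coordinate is $\theta_i$ or $\theta_i+1$ and whose other coordinates are $1$. Label the first positive and the second negative, and give each mass $8\alpha/d$. Put the remaining mass on the positive point $(1,\dots,1)$. This distribution is realizable.

A rectangle $h_p$ of error at most $\alpha$ misclassifies at most $d/8$ of the $2d$ points, so $p_i=\theta_i$ for at least $7d/8$ indices $i$. Hence some $i$ has $\Pr[p_i=\theta_i]\ge7/16$.

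Let $V$ specify the other $\theta_{i'}$ and, for each example, which of the $2d+1$ support points it is, by index. Then $V$ is independent of $\theta_i$. It determines the number $G$ of examples that depend on $\theta_i$, and $G$ is binomial with mean $\mu=16\alpha n/d$. Given $V$, group privacy bounds the Kullback--Leibler divergence between the outputs for any two values of $\theta_i$ by $\rho G^2$. Together with Fano's inequality, this gives
\[
\tfrac7{16}\ln(N-2)-\ln2\ \le\ I(\theta_i;p\mid V)\ \le\ \rho\,\E G^2\ \le\ \rho(\mu^2+\mu).
\]
Therefore $\mu=\Omega(\sqrt{\log N/\rho})$.
\end{proof}

\paragraph{Several examples per user.} For the second term of Theorem~\ref{thm:inf3}, we use fingerprinting \cite{BUV} in the form of a score attack \cite{CWZ}.

\begin{theorem}
Let $\alpha\le10^{-8}$, $\beta\le\frac1{100}$ and $\delta\le\eps/\sqrt d$. Every user-level $(\eps,\delta)$-private $(\alpha,\beta)$-learner for $\REC_d$, proper or not, needs $n=\Omega\big(\frac d{\eps\sqrt{\alpha M}}\big)$ users, even for $N=2$.
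\end{theorem}

\begin{proof}
Let $o=(1,\dots,1)$, and let $e_i$ be $o$ with its $i$th coordinate changed to $2$. Put $\lambda=10^7\alpha/d$. For $\theta\in[-1,1]^d$, let $P_\theta$ give mass $\lambda\theta_i^2$ to $e_i$, with label $\one[\theta_i>0]$. It gives the remaining mass, which is at least $\frac12$, to $o$ with label $1$. Each $P_\theta$ is realizable. Let $g_i=1$ if the learner's hypothesis accepts $e_i$, and $g_i=-1$ otherwise. The function $G_i(\theta)=\E[g_i\mid\theta]$ is continuous and piecewise polynomial. We bound $\sum_i\partial_iG_i$ from both sides.

\emph{Accuracy.} Draw the $\theta_i$ independently with density $\phi(x)=\cos^2(\pi x/2)$. The function $\psi=-\phi'/\phi$ has the sign of its argument, and $\E|\psi(\theta_i)|=2$ and $\E\psi(\theta_i)^2=\pi^2$. Let $r_i=\Pr[g_i\ne\mathrm{sign}\,\theta_i]$. Integration by parts and Cauchy--Schwarz give
\[
\E\,\partial_iG_i=\E[\psi(\theta_i)g_i]\ge2-2\pi\sqrt{r_i}.
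\]
We have $\Pr[|\theta_i|<\frac1{200}]\le0.01$. A hypothesis of error at most $\alpha$ is wrong on at most $200^2\alpha/\lambda=0.004d$ of the points $e_i$ with $|\theta_i|\ge\frac1{200}$. So the average of the $r_i$ is at most $\beta+0.014\le0.024$. By concavity of the square root, $\E\sum_i\partial_iG_i\ge d$.

\emph{Privacy.} Fix $\theta$ with no zero coordinate. For a user $u$, let $\sigma_u\in\mathbb R^d$ be the sum of $\nabla_\theta\ln P_\theta$ over the user's examples. Then $\sum_i\partial_iG_i=\sum_u\E\langle g,\sigma_u\rangle$ and $\E\sigma_u=0$. For every fixed $a\in\mathbb R^d$,
\[
\E\langle a,\sigma_u\rangle^2=M\Big(4\lambda\|a\|_2^2+\frac{(2\lambda\langle a,\theta\rangle)^2}{P_\theta(o)}\Big)\le8\lambda M\|a\|_2^2 .
\]
Let $g'$ be the sign vector obtained when $u$ is replaced by a fresh user. It is independent of $\sigma_u$, so $\E\langle g',\sigma_u\rangle=0$. Condition on the data and apply privacy to the positive and negative parts of $\langle\,\cdot\,,\sigma_u\rangle$, which are bounded by $\|\sigma_u\|_1$. Taking expectations gives
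\[
\E\langle g,\sigma_u\rangle\le(e^\eps-1)\,\E|\langle g',\sigma_u\rangle|+2\delta\,\E\|\sigma_u\|_1\le(2\eps+2\delta\sqrt d)\sqrt{8\lambda Md}\le4\eps\sqrt{8\lambda Md}.
\]
Combining the two bounds, $d\le4n\eps\sqrt{8\cdot10^7\alpha M}$.
\end{proof}

\end{document}
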